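\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\lzo}{\textsc{LazyOnline}}
\newcommand{\ppa}{\textsc{PathPrice}}
\newenvironment{algobox}[1]
 {\par\medskip\hrule\smallskip\noindent ALGORITHM #1\par\smallskip\hrule\smallskip
  \setlength{\parindent}{0pt}}
 {\par\smallskip\hrule\medskip}

\begin{document}

\title{A Short Proof for Online Energy Harvesting\\ Over An Arbitrary Directed Acyclic Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of bits is to be delivered as early as possible across a directed acyclic graph (DAG) with orthogonal links. The nodes are full-duplex, have unlimited batteries, and harvest energy in a way that is known only causally. Vaze and Pillai showed that a lazy online algorithm for this problem is $(2+\delta)$-competitive, where $2$ is the best possible ratio. We give a short, self-contained proof. One time average gives the ratio $2$ for every concave rate function, and $2+\delta$ when the starting time is found by line searches of $O(\log(1/\delta))$ steps. Two explicit inputs give the lower bound $2$ on every DAG, for strictly concave rates with finite slope at zero, such as the Shannon rate. One quadratic potential solves the required max-flow problem directly on the DAG. This replaces the layer-by-layer method of the original proof, whose two-layer version we show can converge to a suboptimal flow.
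\end{abstract}

\section{Introduction}
An energy harvesting (EH) node that transmits quickly pays more energy per bit, and it does not know when its battery will be refilled. In the \emph{delay-minimization} problem, a network of such nodes has to move $B_o$ bits from a source to a destination as early as possible. An online algorithm is judged by its competitive ratio, the worst case ratio of its completion time to that of an offline algorithm that knows all the energy arrivals.

In prior work, the problem was first studied on a single link. Yang and Ulukus \cite{YU} solved the offline case. Vaze \cite{Vaze} gave a $2$-competitive algorithm and a lower bound of $1.38$. The tight bound $2$ was proved by Satpathi, Nagda and Vaze \cite{SNV} when the receiver also harvests energy, and by Zheng, Zhou and Niu \cite{ZZN}, through a zero-sum game, when only the transmitter does (we follow the account of \cite{ZZN} given in \cite{RMA}). Rezaee, Mirmohseni and Aref \cite{RMA} allowed continuous arrivals, and their second algorithm uses the single-link form of the waiting rule studied here.

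Vaze and Pillai \cite[Theorem~1]{VP} extended the result to an arbitrary DAG with their algorithm \lzo. Theirs is the only proof for DAGs that we know of, and it has three parts. The offline optimum is compared with a max-flow problem in which each node divides a power budget among its outgoing edges. The lower bound is quoted from earlier work. Finally, the max-flow problem is moved to a layered network and treated by two iterative algorithms and nine lemmas, with details beyond two layers given only for layer-connected networks.

In this paper, we prove all three parts directly. Our contributions are as follows.
\begin{itemize}
\item \emph{Upper bound.} The time average of any schedule is already a feasible solution of the max-flow problem. The algorithm and the use of concavity are those of \cite{VP}. Averaging removes the node-by-node maximization used there, because it preserves flow conservation.
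\item \emph{Lower bound.} As in \cite{Vaze}, we use one input with barely enough energy, and another that adds a later arrival. We choose the addition so that constant power is feasible offline. Then there is no game to solve and no optimal schedule to describe. For strictly concave rates with finite slope at zero, the argument covers every DAG, every $B_o$, and randomized algorithms.
\item \emph{Max-flow.} Alternating a shortest path with a power allocation at each node gives error $O(1/\sqrt N)$ after $N$ rounds, with no layering or connectivity condition. Some replacement is needed here, since the two-layer algorithm of \cite{VP} can miss the optimum.
\end{itemize}

The tools in the last part are known. Joint routing and power allocation was posed as a convex program and decomposed by edge prices in \cite{XJB}. The quadratic potential is that of max-weight scheduling \cite{TE}. It is combined with shortest paths in \cite{NeelyU,SM}, and with averaging for convex programs in \cite{NeelyC}. Bounding a flow by priced capacity over shortest path length is as in \cite{GK}. We use none of these results without proof. Beyond elementary analysis, we need only Jensen's inequality and the decomposition of an acyclic flow into paths.

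Section~\ref{sec:model} gives the model, and Section~\ref{sec:online} proves the main theorem. Section~\ref{sec:flow} solves the max-flow problem. Section~\ref{sec:example} contains the two-layer example, on which nothing else depends.

\section{System Model and Objectives}\label{sec:model}
We use the model of \cite{VP}. Let $G=(V,E)$ be a DAG with $m$ edges that has a path from the source $s$ to the destination $d\ne s$. Edges into $s$ or out of $d$ lie on no such path and are discarded. The in-neighbors and out-neighbors of node $k$ form the sets $I_k$ and $O_k$. Links do not interfere, nodes are full-duplex and forward without delay, and batteries are unlimited.

An input $\sigma$ is a sequence of energy arrivals at times $t\ge0$, finitely many in any bounded interval. Let $\sfA_k(t)$ be the energy that has reached node $k$ during $[0,t]$, and let $\sfA(t)=(\sfA_k(t))_{k\in V}$.

Power $P$ on an edge gives rate $r(P)$. Throughout, $r$ is continuous, increasing and concave, with $r(0)=0$. For the lower bound we also assume that
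\begin{equation}\label{eq:strict}
r \text{ is strictly concave and } r'(0)<\infty .
\end{equation}
The Shannon rate $r(P)=\log(1+P)$ used in \cite{VP} has all these properties. Logarithms are to base $2$, and $r$ acts on vectors coordinatewise.

A \emph{schedule} assigns a power $P_{kl}(t)\ge0$ to each edge, which then carries $B_{kl}(t)=\int_0^t r(P_{kl}(v))\,dv$ bits by time $t$. It \emph{finishes by time $T$} if, for all $t\le T$,
\begin{align}
&\sum_{l\in O_k}\int_0^t P_{kl}(v)\,dv\le \sfA_k(t), \quad k\in V,\label{eq:energy}\\
&\sum_{l\in O_k}B_{kl}(t)\le\sum_{l\in I_k}B_{lk}(t), \quad k\ne s,d,\label{eq:relay}\\
&\sum_{l\in O_s}B_{sl}(T)=\sum_{l\in I_d}B_{ld}(T)=B_o.\label{eq:ends}
\end{align}
Here $B_o>0$, and a finished schedule stays silent. At $t=T$, the slacks in \eqref{eq:relay} sum to zero by \eqref{eq:ends}, so each is zero. Thus $(B_e(T))_{e\in E}$ is an $s$--$d$ flow of value $B_o$.

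Let $\Toff(\sigma)$ be the infimum of the finishing times of all schedules. An online algorithm $\mathcal A$ chooses the powers at time $t$ centrally, knowing only the arrivals in $[0,t]$. If it finishes at time $T_{\mathcal A}(\sigma)$, its competitive ratio is
\[
\mu_{\mathcal A}=\sup_\sigma \frac{T_{\mathcal A}(\sigma)}{\Toff(\sigma)} .
\]
We consider only inputs with $0<\Toff<\infty$, for which the ratio is defined. For a randomized algorithm, $T_{\mathcal A}$ is the expected finishing time.

\section{Online Algorithm and Competitive Ratio}\label{sec:online}
Given power budgets $\sfP=(\sfP_k)_{k\in V}$, the \emph{max-flow problem} is to find the largest value $R^\star(\sfP)$ of an $s$--$d$ flow $x$ such that, for some $P\ge0$,
\begin{equation}\label{eq:flow}
x\le r(P),\qquad \sum_{l\in O_k}P_{kl}\le \sfP_k\quad\forall k\in V.
\end{equation}
The maximum exists by compactness. For an energy vector $a$ and a duration $t>0$, put
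\[
W(a,t)=t\,R^\star(a/t).
\]
If $W(a,t)\ge B_o$, we can scale the optimal flow down to value $B_o/t$ and lower the powers until $x=r(P)$. We call such a $P$ a \emph{plan} for $(a,t)$. Running it for a duration $t$ delivers $B_o$ bits and costs each node $k$ at most $a_k$. The first lemma is the converse.

\begin{lemma}\label{lem:avg}
If a schedule finishes by time $T$ and each node $k$ spends at most $a_k$, then $W(a,T)\ge B_o$.
\end{lemma}
\begin{proof}
Let $x_e$ and $\bar P_e$ be the average rate and average power on edge $e$ over $[0,T]$. Then $x$ is a flow of value $B_o/T$, the powers $\bar P$ respect the budgets $a/T$, and $x\le r(\bar P)$ by Jensen's inequality.
\end{proof}

We first state the algorithm of \cite{VP} with its starting time located exactly.

\begin{algobox}{\lzo}
Stay silent until the first time $t_{\min}>0$ at which $W(\sfA(t_{\min}),t_{\min})\ge B_o$.

Run a plan for $(\sfA(t_{\min}),t_{\min})$ during $[t_{\min},2t_{\min}]$.
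\end{algobox}

\begin{lemma}\label{lem:upper}
\lzo\ finishes by time $2\Toff$.
\end{lemma}
\begin{proof}
Let $S=\{t>0: W(\sfA(t),t)\ge B_o\}$. Whether $t\in S$ is known at time $t$. By Lemma~\ref{lem:avg}, $S$ contains the finishing time of every schedule, so $\inf S\le\Toff$.

It remains to see that $S$ has a least element. Each $t\in S$ gives a schedule finishing at $2t$, so $\inf S\ge\Toff/2>0$. As $t\in S$ tends to $\inf S$, the corresponding plans are bounded and eventually $\sfA(t)=\sfA(\inf S)$. Any limit point of these plans shows that $\inf S\in S$.
\end{proof}

To locate the starting time with few max-flow computations, \cite{VP} uses a doubling counter and a line search. We use the following form, which repeats the search if energy arrives during the wait. Fix $\delta\in(0,1)$. A \emph{test} of $(a,u)$ solves \eqref{eq:flow} with budgets $a/u$. It returns a plan if $W(a,u)\ge B_o$, and otherwise fails.

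\begin{algobox}{\lzo$(\delta)$, at a check time $c$}
\textbf{Step I:} Let $a=\sfA(c)$ and test $(a,2c)$. If the test fails, set $\ell=2c$. Otherwise bisect $[c,2c]$ a total of $\lceil\log(1/\delta)\rceil$ times, keeping the right half when the test at the midpoint fails and the left half when it succeeds. Call the final interval $[\ell,u]$, and keep the plan for $(a,u)$.

\textbf{Step II:} Wait until time $\ell$ or the next arrival, whichever is earlier. If the time is $\ell$ and Step~I gave a plan, run the plan and stop. Otherwise the present time is the next check time.
\end{algobox}

The first check time $c_1$ is the first arrival instant. If that instant is $0$, we instead test $(\sfA(0),u)$ for $u=1,\frac12,\frac14,\dots$ until a test fails, as it must once $u<\Toff$. Then $c_1$ is the earlier of this $u$ and the next arrival.

\begin{lemma}\label{lem:search}
\lzo$(\delta)$ finishes by time $(2+\delta)\Toff$. It makes at most $1+n+\log(\Toff/c_1)$ checks, where $n$ is the number of arrivals in $[0,\Toff]$.
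\end{lemma}
\begin{proof}
If the test of $(\sfA(c),\ell)$ fails, no schedule finishes before both $\ell$ and the first arrival after $c$. Indeed, it would spend at most $\sfA(c)$, contradicting Lemma~\ref{lem:avg}. Hence $c_1\le\Toff$ in both cases above. Step~I always ends with $\ell=c$ or with a failed test at $\ell$, so by induction no wait extends beyond $\Toff$.

Every check after the first is at an arrival or at twice the previous check time, which gives the count. So a plan is eventually run, and it ends at time $\ell+u\le2\ell+\delta c\le(2+\delta)\Toff$.
\end{proof}

We now turn to the lower bound. With barely enough energy, an online algorithm must stay almost silent or lose the ability to finish. We add energy at a time $\tau$ when an offline schedule is nearly done, but too little for the online algorithm to finish in a further time $\tau$.

\begin{lemma}\label{lem:lower}
Under \eqref{eq:strict}, every online algorithm $\mathcal A$, deterministic or randomized, has $\mu_{\mathcal A}\ge2$.
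\end{lemma}
\begin{proof}
First let $G$ be a single edge. Choose the unit of data so that $r'(0)=1$. The wasted power $w(P)=P-r(P)$ is then convex, increasing, and positive for $P>0$. Fix $p>0$ and put
\[
\tau=\frac{B_o}{p},\qquad T=\frac{B_o}{r(p)},\qquad \gamma=B_o-\tau\, r\Big(\frac{pT}{\tau}\Big).
\]
Since $T>\tau$, strict concavity gives $\tau r(pT/\tau)<Tr(p)=B_o$, so $\gamma>0$. Fix $\eta$ with
\[
0<\eta<\min\{pT-B_o,\ \tau w(\gamma/\tau)\}.
\]
Input $\sigma_1$ gives the source energy $B_o+\eta$ at time $0$ and nothing more. Input $\sigma_2$ begins in the same way, and raises the total to $pT$ at time $\tau$. By Jensen's inequality, on either input
\begin{equation}\label{eq:window}
\text{at most $B_o-\gamma$ is sent in any interval of length $\tau$.}
\end{equation}
In particular, both inputs have $\Toff>0$. We have $\Toff(\sigma_1)<\infty$, since $t\,r((B_o+\eta)/t)\to B_o+\eta$ as $t\to\infty$. Also $\Toff(\sigma_2)\le T$, since constant power $p$ spends only $B_o$ by time $\tau$.

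If $\mu_{\mathcal A}<\infty$, then $\mathcal A$ finishes on $\sigma_1$, so its power $P(t)$ satisfies $\int w(P(t))\,dt\le\eta$. Let $\bar P$ be its average power on $[0,\tau]$. Jensen's inequality gives $\tau w(\bar P)\le\eta<\tau w(\gamma/\tau)$. So by time $\tau$ it has sent at most $\tau\bar P<\gamma$. On $\sigma_2$ it acts identically before $\tau$, and by \eqref{eq:window} it is unfinished at time $2\tau$. For a randomized algorithm this holds almost surely, because the inputs do not depend on $\mathcal A$. Hence
\[
\mu_{\mathcal A}\ge\frac{2\tau}{T}=\frac{2r(p)}{p}\longrightarrow2\qquad(p\to0).
\]

For general $G$, take an $s$--$d$ path with the fewest edges. In both inputs, give each of its relays energy $pT$ at time $0$, and give nothing to nodes off the path. Every schedule that finishes sends all its data over the first edge of the path, and the relays can copy the source's power on that edge. The argument above therefore applies to that edge.
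\end{proof}

\begin{theorem}\label{thm:main}
For every DAG with an $s$--$d$ path and every $B_o>0$, the following hold.
\begin{enumerate}
\item \lzo\ is $2$-competitive. For $\delta\in(0,1)$, \lzo$(\delta)$ is $(2+\delta)$-competitive. It solves at most $1+\lceil\log(1/\delta)\rceil$ max-flow problems per check, and on each input the number of checks is bounded independently of $\delta$.
\item Under \eqref{eq:strict}, and in particular for the Shannon rate, the optimal competitive ratio is $2$. Thus \lzo\ is optimal, even among randomized algorithms.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper}, \ref{lem:search} and \ref{lem:lower}.
\end{proof}

\begin{rem}
It is remarked in \cite{VP} that concavity of $r$ suffices for all the results there. This is true of part 1, but optimality needs some further hypothesis such as \eqref{eq:strict}. If $r(P)=P$, a plan can be compressed into the duration $\epsilon t_{\min}$ at no cost in energy, which gives the ratio $1+\epsilon$.
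\end{rem}

\section{Max-Flow Problem}\label{sec:flow}
We now solve \eqref{eq:flow} on $G$ itself. Fix the budgets $\sfP$, write $R^\star=R^\star(\sfP)$, and let $M=\sum_{(k,l)\in E}r(\sfP_k)$. Then $M$ bounds both $R^\star$ and every edge rate. The algorithm keeps a price $q_e\ge0$ on each edge, and raises it when the edge is asked to carry more than its rate. These rounds are only a computation, and nothing is transmitted during them. We identify a path $\pi$ with its indicator vector in $\mathbb R^E$.

\begin{algobox}{\ppa}
Start with $q=0$ and repeat Steps I--III for $N$ rounds.

\textbf{Step I:} Each node $k$ divides its budget so as to maximize $\sum_{l\in O_k}q_{kl}\,r(P_{kl})$.

\textbf{Step II:} Find an $s$--$d$ path $\pi$ minimizing $q\cdot\pi$. Let $\rho$ be the largest number in $[0,M]$ with $\rho\,(q\cdot\pi)\le q\cdot r(P)$.

\textbf{Step III:} Replace $q$ by $\bigl(q+\rho\pi-r(P)\bigr)^+$.

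\textbf{Output:} Let $\bar P$, $\bar\rho$ and $y$ be the averages of $P$, $\rho$ and $\rho\pi$ over the rounds. For each edge $e$ in turn, reduce the weights in $y$ of the paths through $e$ just enough to make its load at most $r(\bar P_e)$. Return the resulting flow and the powers $\bar P$.
\end{algobox}

For the Shannon rate, Step~I is water-filling: $P_{kl}=(\lambda_kq_{kl}-1)^+$, with $\lambda_k$ chosen to exhaust the budget. A node whose outgoing prices are all zero may use zero power. Ties are broken arbitrarily.

\begin{theorem}\label{thm:flow}
On every DAG with an $s$--$d$ path, \ppa\ returns a feasible solution of \eqref{eq:flow} whose value $R_N$ satisfies
\[
\bar\rho-\frac{mM}{\sqrt N}\le R_N\le R^\star\le\bar\rho .
\]
In particular, $R_N$ and $\bar\rho$ both tend to $R^\star$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Let $(x^\star,P^\star)$ be optimal. The flow $x^\star$ is a nonnegative combination of $s$--$d$ paths of total weight $R^\star$. So in every round
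\[
R^\star\,(q\cdot\pi)\le q\cdot x^\star\le q\cdot r(P^\star)\le q\cdot r(P).
\]
Hence $\rho\ge R^\star$ in every round, and $\bar\rho\ge R^\star$.

The vector $v=\rho\pi-r(P)$ has entries in $[-M,M]$, and $q\cdot v\le0$ by Step~II. Therefore
\[
\|(q+v)^+\|_2^2\le\|q+v\|_2^2\le\|q\|_2^2+mM^2 .
\]
After $N$ rounds, $\sum_eq_e\le\sqrt m\,\|q\|_2\le mM\sqrt N$.

Coordinatewise, the final $q$ is at least the sum of the $N$ vectors $v$. Dividing by $N$ and using concavity gives $y\le r(\bar P)+q/N$. So the output step removes weight at most $q_e/N$ at edge $e$, and at most $mM/\sqrt N$ in all, from a flow of value $\bar\rho$. What remains is feasible, since $\bar P$ respects the budgets.
\end{proof}

\subsection{Finitely many rounds}
Theorem~\ref{thm:main}, like its counterpart in \cite{VP}, counts exact solutions of \eqref{eq:flow}. An iterative method only approaches them, but this is enough.

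\begin{corollary}
If $r$ is strictly concave, then for every $\delta\in(0,1)$ the ratio $2+3\delta$ can be achieved using, on each input, finitely many rounds of \ppa\ and no exact solution of \eqref{eq:flow}.
\end{corollary}
\begin{proof}
To test $(a,u)$, put $u'=(1+\delta)u$ and run \ppa\ side by side with budgets $a/u$ and $a/u'$, for $N=1,2,\dots$. Fail if $u\bar\rho<B_o$ in the first run. Otherwise return a plan for $(a,u')$ if $u'R_N\ge B_o$ in the second.

If $W(a,u)<B_o$, this procedure stops by Theorem~\ref{thm:flow}. If not, take a plan $P$ for $(a,u)$. The powers $P/(1+\delta)$ respect the budgets $a/u'$. By strict concavity, they carry the flow $r(P)/(1+\delta)$, of value $B_o/u'$, with slack on every edge that it uses. Thus $W(a,u')>B_o$, and again the procedure stops.

A failure still certifies $W(a,u)<B_o$, and a success gives a plan longer by the factor $1+\delta$. So the proof of Lemma~\ref{lem:search} applies, with finishing time $\ell+(1+\delta)u\le\ell+(1+\delta)^2\ell\le(2+3\delta)\Toff$.
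\end{proof}

\subsection{Non-orthogonal links}
Theorem~\ref{thm:flow} extends to flows constrained to lie in any nonempty, compact, convex, downward closed set $Z\subset\mathbb R_+^E$. Take $M=\max_{z\in Z}\sum_ez_e$, replace $r(P)$ by a maximizer $z$ of $q\cdot z$ over $Z$, and replace $r(\bar P)$ by the average of these maximizers. The proof is unchanged. This includes the Gaussian multiple access constraints considered in \cite{VP} for layered networks. Step~I is then a convex program that need not separate over the nodes.

\section{An Example With Two Layers}\label{sec:example}
We explain why we replaced Algorithm FlowMax of \cite{VP} rather than shortening its analysis. That algorithm starts from an equal division of the source power. It maximizes the sum of the rates $r_i$ leaving the first-layer nodes $i$, subject to $r_i\le\log(1+P_{si})$ and the budgets of both layers. It then resets each $P_{si}$ to the power needed for rate $r_i$, plus an equal share of the unused source power, and repeats.

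Take layers $\{1,2,3\}$ and $\{4,5,6\}$, joined by the edges $(1,4)$, $(2,4)$, $(2,5)$ and $(3,6)$. The source feeds the first layer, and the second layer feeds the destination. Let $\sfP_2=7$ and $\sfP_4=63$, and give all other nodes, including $s$, the budget $192$.

Node $4$ and edge $(2,5)$ force $r_1+r_2\le\log64+\log8$, with equality only if node $2$ spends everything on $(2,5)$. Hence, whenever $P_{s1}>63$ and $P_{s2}>7$, every maximizer has $r_1=\log64$ and $r_2=\log8$. These two strict inequalities hold initially, when all source powers are $64$, and each reset preserves them. So $P_{s3}<122$ throughout, and the value stays below
\[
\log(64\cdot8\cdot123)=\log62976 .
\]
However, the source may use powers $(31,13,148)$, with node $2$ using power $1$ on $(2,4)$ and $6$ on $(2,5)$. Every other relay can forward all that it receives, which gives the value
\[
\log(32\cdot14\cdot149)=\log66752 .
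\]
Thus \cite[Theorem~2]{VP} does not hold as stated. Theorem~\ref{thm:flow} supplies the solver that the online algorithm needs.

\section{Conclusions}
We gave a self-contained proof that the lazy algorithm of Vaze and Pillai attains the optimal competitive ratio $2$ on every DAG, for the Shannon rate and any other rate satisfying \eqref{eq:strict}. The upper bound comes from averaging a schedule over time, and the lower bound from the energy wasted by early transmission. The max-flow problem is solved on the original graph using shortest paths and a quadratic potential.

\end{document}
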